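# Making Robust Graph Neural Networks Certifiable Via Lightweight Bound Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) is robust at a vertex if no small perturbation of the graph changes its prediction there. Deciding this is coNP-hard. We ask how much robustness must be given up if the network may be replaced by one that is easy to verify. We consider node classification on a given directed graph with $n$ vertices. At each vertex, the adversary may insert or delete arbitrary incoming edges, up to an $\varepsilon$ fraction of its in-degree. We show that every GNN with $L$ rounds of message passing can be compiled, for that graph and in expected polynomial time, into a GNN that one pass of bound propagation certifies at budget $(\varepsilon/O(L\log n))^L$ at every vertex where the original is $\varepsilon$-robust. Unless NP = coNP, for every $L\ge 3$ the exponent $L$ is optimal in the worst case, over all polynomial-size GNNs and all polynomial-time verifiers. Under the same assumption, some dependence on $n$ is necessary. The compilation rests on an exact characterization of the labelings that bound propagation can certify.

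## 1 Introduction

Graph neural networks (GNNs) can be attacked by changing a few edges of their input, and several tools now verify that no such attack exists. Earlier exact tools reduce the problem to mixed integer programming [11, 13]. Lu, Tan and Benedikt [14] showed that a search guided by a polynomial-time *partial oracle*, built on bound propagation, is much faster. They also showed that the problem is coNP-complete, and they report that exact analysis has not gone beyond four layers of width 32.

Such hardness results concern a network that is handed to the verifier. A user who wants guarantees can also change the network. This raises two questions. *If some GNN is robust on a graph, is there one that lightweight bound propagation can certify? And could a more powerful verifier certify more?*

For feedforward networks on a finite dataset, with $\ell_\infty$ perturbations, the answer is known: interval bounds lose nothing once the network is chosen well [1, 20]. GNNs have an extra difficulty. A real adversary must commit to one neighborhood for each vertex. Bound propagation treats every use of a vertex separately, so it defends against an adversary who can show different versions of that vertex to different neighbors.

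We answer both questions for node classification on directed graphs, where every pair of vertices is fragile and each vertex has a local budget equal to an $\varepsilon$ fraction of its in-degree. Let $L$ be the number of rounds of message passing and $n$ the number of vertices.

- **What can be certified (Theorem 1).** A variant of color refinement, based on bipartite matching, determines exactly which labelings bound propagation can certify for some GNN. The bounds of [14] for sum aggregation attain this limit. No propagator that treats vertices independently exceeds it.
- **Robustness implies certifiability (Theorem 2).** Every GNN can be compiled, for the given graph, into one that is certified at budget $(\varepsilon/O(L\log n))^L$ wherever the original is $\varepsilon$-robust. Certification takes one pass and no search. The compiler evaluates the original on an expected $O(\log n)$ graphs and never verifies it. The result extends to uniform local budgets, and to joint perturbation of edges and features.
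- **No verifier has a better exponent (Theorem 3).** Let $L\geq3$ and assume NP ≠ coNP. There are graphs on which a polynomial-size GNN is $\varepsilon$-robust at two vertices with different classes, but no polynomial-size GNN has short proofs of this at budget $(1000\varepsilon)^L$. This holds for every proof format checkable in polynomial time.

So the worst-case loss is exponential in depth, and neither retraining nor a stronger solver removes it. Up to logarithmic factors, a lightweight oracle already gives the best possible worst-case guarantee.

The scope is limited in several ways. The compiled network has width $O(n^3)$, and it may change predictions at non-robust vertices. The guarantee gives no edge flips to vertices of small degree. It does not cover a global budget. The optimality is in the worst case, not on each graph, and we prove it only for degree-proportional budgets.

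Section 2 fixes notation. Section 3 gives the characterization, Section 4 the compiler, and Section 5 the lower bound. Section 6 discusses related work and Section 7 concludes. Missing proofs are in the appendix.

## 2 Preliminaries

A *featured graph* is a tuple $G=\langle V,E,X\rangle$ with $E\subseteq V\times V$ and $X:V\to\mathbb Q^m$. We write $n=|V|$, $N(u)$ for the set of incoming neighbors of $u$, and $d(u)=|N(u)|$. We put $H_n=\sum_{j\le n}1/j$.

**Graph Neural Networks.** We use the architecture of [14].

**Definition 1 (GNN).** A GNN starts from $\xi^0=X$ and applies layers
$$\xi^{j}(u)=\mathrm{ReLU}\big(\mathbf C^j\xi^{j-1}(u)+\mathbf A^j\,\mathrm{aggr}\{\!\{\xi^{j-1}(w):w\in N(u)\}\!\}+\mathbf b^j\big),$$
with rational coefficients, where aggr is sum, max or mean. The class of $u$ is the index of the largest entry in the last layer, with ties going to the least index. A layer is *local* if $\mathbf A^j=0$. The GNN is *$L$-hop* if at most $L$ layers are not local.

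We assume that there are at most $n$ classes. The *colors* of a vertex are $\chi^0(u)=X(u)$ and
$$\chi^\ell(u)=\big(\chi^{\ell-1}(u),\{\!\{\chi^{\ell-1}(w):w\in N(u)\}\!\}\big).$$
An *$L$-hop classifier* is any classifier whose output at $u$ is determined by $\chi^L(u)$. Every $L$-hop GNN is one.

**Adversarial Robustness.** Fix an integer $D\ge1$ and put $\omega(u)=\max(d(u),D)$.

**Definition 2 (Admissible perturbations).** Let $\varepsilon,\rho\geq0$. The *budget* of $u$ is $b(u)=\lfloor\varepsilon\,\omega(u)\rfloor$. A set $S\subseteq V$ is *admissible* for $u$ if $|S\triangle N(u)|\le b(u)$. The space $Q(\varepsilon,\rho)$ consists of the graphs on $V$ in which every $u$ has an admissible neighborhood and a feature within $\ell_\infty$ distance $\rho$ of $X(u)$. A classifier is *$(\varepsilon,\rho)$-robust at $u$ with class $c$* if it assigns $c$ to $u$ in every graph of $Q(\varepsilon,\rho)$.

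The choice $D=1$ gives degree-proportional budgets. Taking $D$ to be the maximum in-degree gives the uniform local budget $\delta=\lfloor\varepsilon D\rfloor$ of [14]. When $\rho=0$, only edges are perturbed.

**Bound Propagation.**

**Definition 3 (Vertex-wise propagator).** A *vertex-wise propagator* at $(\varepsilon,\rho)$ assigns a set of vectors $B^j(u)$ to each layer $j$ and vertex $u$, subject to two conditions.

1. $B^0(u)$ contains every vector within distance $\rho$ of $X(u)$.
2. $B^j(u)$ contains the output of layer $j$ on $x$ and $\{\!\{x_w:w\in S\}\!\}$, whenever $x\in B^{j-1}(u)$, $S$ is admissible for $u$, and $x_w\in B^{j-1}(w)$ for all $w\in S$.

It *certifies* class $c$ at $u$ if entry $c$ is the unique largest entry of every vector in the last set of $u$.

Certification implies robustness. The sets may be boxes, polyhedra or anything else.

By *bound propagation* we mean the following instance for sum GNNs. The sets are boxes, and $B^0(u)=X(u)+[-\rho,\rho]^m$. A neuron with rows $\mathbf c,\mathbf a$ and bias $\beta$ has upper bound
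$$\mathrm{ReLU}\Big(\max_{x\in B^{j-1}(u)}\mathbf c\cdot x+\max_{S\text{ admissible}}\ \sum_{w\in S}\ \max_{x\in B^{j-1}(w)}\mathbf a\cdot x+\beta\Big).$$
Its lower bound is obtained by replacing each max by min. The optimal $S$ is found by sorting the $n$ possible flips. This is the propagator of [14] with its operator reordering and budget tightening, started from boxes when $\rho>0$.

## 3 What bound propagation can certify

Color refinement keeps two vertices together when their neighbors can be matched perfectly. We relax this by letting the two budgets pay for unmatched neighbors.

**Definition 4 (Compatibility).** Fix $(\varepsilon,\rho)$. Put $u\sim_0u'$ if $\|X(u)-X(u')\|_\infty\le2\rho$. For $\ell\ge1$, let $\mu$ be the size of a maximum matching in the bipartite graph between $N(u)$ and $N(u')$ whose edges are given by $\sim_{\ell-1}$. Put $u\sim_\ell u'$ if $u\sim_{\ell-1}u'$ and
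$$d(u)+d(u')-2\mu\ \le\ b(u)+b(u').$$

These relations are reflexive, symmetric and computable in polynomial time. They need not be transitive.

**Theorem 1.** *Let $y$ assign classes to a set $U\subseteq V$. The following are equivalent at $(\varepsilon,\rho)$.*

1. *Some vertex-wise propagator, on some $L$-hop GNN, certifies $y(u)$ at every $u\in U$.*
2. *There are no $u,u'\in U$ with $u\sim_Lu'$ and $y(u)\ne y(u')$.*
3. *Bound propagation certifies $y(u)$ at every $u\in U$, on an $L$-hop sum GNN with $4L+4$ layers and width $O(n^3)$.*

*When (2) holds, the GNN in (3) can be computed in polynomial time.*

Clearly (3) implies (1). For (1) implies (2), we show that the sets of compatible vertices intersect at every layer. The step through an aggregation uses the following lemma.

**Lemma 1.** *If $u\sim_\ell u'$ and $\ell\ge1$, there are admissible sets $S$ for $u$ and $S'$ for $u'$, and a bijection $f:S\to S'$ with $w\sim_{\ell-1}f(w)$ for all $w\in S$.*

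For (2) implies (3), König's theorem turns each missing matching into a neuron that separates the two vertices. The details are in Appendix A.2.

For two classes, the pairs forbidden by (2) form a bipartite graph. So the best accuracy that bound propagation can certify, over all $L$-hop GNNs, is computable in polynomial time.

## 4 From robustness to certification

Compatibility describes an attack on the propagator. We now turn it into a real attack, at the price of a larger budget. In this section $L\geq1$, $0<\varepsilon\le1$, $\rho\ge0$, and
$$\eta=\Big(\frac{\varepsilon}{40LH_n}\Big)^L,\qquad \rho'=\frac{\eta\rho}{2H_n}.$$

**Theorem 2.** *There is a randomized algorithm with the following behavior. It receives $G,D,L,\varepsilon,\rho$ and black-box access to an $L$-hop classifier $\mathcal A$. It runs in expected time polynomial in $L$ and the input size, and evaluates $\mathcal A$ on an expected $O(\log n)$ graphs. It outputs an $L$-hop sum GNN $\mathcal B$ with $4L+4$ layers and width $O(n^3)$.*

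*Whenever $\mathcal A$ is $(\varepsilon,\rho)$-robust at a vertex $u$ with class $c$, bound propagation at $(\eta,\rho')$ certifies class $c$ for $\mathcal B$ at $u$.*

In particular, the certified accuracy of $\mathcal B$ is at least the robust accuracy of $\mathcal A$, each at its own budget.

We use the random clustering of Calinescu, Karloff and Rabani [4].

**Lemma 2.** *For every pseudometric $\mathrm{dist}$ on at most $n$ points and every $R>0$, one can efficiently sample a map $\kappa$ from points to points such that $\mathrm{dist}(x,\kappa(x))\le R$ always, and*
$$\Pr[\kappa(x)\ne\kappa(y)]\le H_n\,\mathrm{dist}(x,y)/R\quad\text{for all }x,y.$$

**A Model-Independent Attack.** We construct graphs $G_0,\dots,G_L$ and partitions $P_0,\dots,P_L$ of $V$, each partition refining the previous one. The *$P$-histogram* of a set of vertices lists how many of them lie in each class of $P$. We write $N_\ell(u)$ for the neighborhood of $u$ in $G_\ell$.

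1. Draw $\theta$ uniformly from $[0,1)$. The *scale* of $u$ is $\lfloor\log_2\omega(u)+\theta\rfloor$. Let $R(u)$ be $\varepsilon/L$ times the least value of $\omega$ among vertices of the same scale as $u$.
2. Apply Lemma 2 to the features, with the $\ell_\infty$ distance and radius $\rho$. Let $P_0$ consist of the fibers of $\kappa$. Obtain $G_0$ from $G$ by giving each $u$ the feature $X(\kappa(u))$. If $\rho=0$, let $P_0$ group equal features and put $G_0=G$.
3. For $\ell=1,\dots,L$:
   - Let $h_u$ be the $P_{\ell-1}$-histogram of the *original* neighborhood $N(u)$.
   - Group the vertices by $P_{\ell-1}$-class and scale. In each group, apply Lemma 2 with distance $\|h_u-h_{u'}\|_1$ and radius $R(u)$. Let $P_\ell$ consist of the fibers of the resulting map $\kappa$.
   - Let $N_\ell(u)$ be a set closest to $N(u)$ among those with the same $P_{\ell-1}$-histogram as $N_{\ell-1}(\kappa(u))$. The features stay as in $G_0$.

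The last step uses two different graphs. We cluster by the original neighborhoods, since earlier edits are much larger than the differences between compatible vertices. We copy histograms from the edited graph, since this preserves the equalities obtained in earlier rounds.

**Lemma 3.** *The graph $G_L$ always belongs to $Q(\varepsilon,\rho)$. If $u\sim_Lu'$ at $(\eta,\rho')$, then with probability at least $1/2$ we have $\chi^L(u)=\chi^L(u')$ in $G_L$.*

*Proof of Theorem 2.* Let $y(u)$ be the class that $\mathcal A$ assigns to $u$ in $G$, and start with $U=V$. A *conflict* is a pair in $U$ that is related by $\sim_L$ at $(\eta,\rho')$ and has different values of $y$. While there is a conflict, sample a fresh $G_L$ and remove from $U$ every vertex whose class in $G_L$ differs from $y(u)$.

By Lemma 3, no $(\varepsilon,\rho)$-robust vertex is ever removed. If the two vertices of a conflict have the same color in $G_L$, at least one is removed. So each conflict survives a round with probability at most $1/2$, and the expected number of rounds is $O(\log n)$. When no conflict remains, apply Theorem 1 to $U$ and $y$. ∎

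The network $\mathcal B$ is built for $G$. A single network can serve all graphs, if we drop the size bound and assume robustness against edges from outside the graph.

**Corollary 1.** *Fix $n$, a finite set of features, and an $L$-hop classifier $\mathcal A$ with finitely many classes. Consider graphs with these features and at most $n$ vertices. There is one $L$-hop sum GNN $\mathcal B$ with the following property. Suppose that $\mathcal A$ is $(\varepsilon,0)$-robust at $u\in G$ with class $c$ in the disjoint union $G\sqcup G'$, for every such graph $G'$. Then bound propagation on $G$ at $\big((\varepsilon/(40LH_{2n}))^L,0\big)$ certifies class $c$ for $\mathcal B$ at $u$.*

For at most two hops and fixed features, the loss is only a constant factor. This statement concerns existence.

**Proposition 1.** *For $L\le2$ and every $L$-hop classifier $\mathcal A$, there is a GNN as in Theorem 1(3) that is certified at $(\varepsilon/5,0)$, with the class given by $\mathcal A$, at every vertex where $\mathcal A$ is $(\varepsilon,0)$-robust.*

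## 5 Limits of all efficient verifiers

Throughout this section $D=1$ and $\rho=0$, and we omit $\rho$.

**Definition 5 (Verifier).** A *verifier* is a polynomial-time algorithm that reads a GNN, a graph, a vertex, a class, a budget and a string called the *proof*. It accepts only if the GNN is robust at that vertex with that class and budget.

This covers deterministic polynomial-time partial oracles, search trees built on them, and branch-and-cut certificates. The time needed to find the proof is not counted.

**Theorem 3.** *Assume NP ≠ coNP. Fix $L\ge3$, a verifier and a polynomial $p$. In each of the regimes*

- *(a) $\varepsilon=n^{-\Theta(1)}$ and $\eta=(1000\varepsilon)^L$,*
- *(b) $\varepsilon=1/2000$ and $\eta=O(1/\log n)$,*

*there are infinitely many graphs with vertices $v,v'$ such that:*

1. *An $L$-hop sum GNN of polynomial size is $\varepsilon$-robust at $v$ and $v'$, with different classes.*
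2. *No GNN of size at most $p(n)$, with any number of hops, has accepted proofs of length at most $p(n)$ that it is $\eta$-robust at $v$ and $v'$ with different classes.*

*The implied constants may depend on $L$.*

In regime (a), Theorem 2 certifies $\varepsilon^{L+o(1)}$, so its exponent is optimal. Regime (b) shows that its dependence on $n$ cannot be removed.

We reduce from set splitting. Call a 3-uniform hypergraph $\Phi$ *splittable* if some 2-coloring leaves no hyperedge monochromatic. Call it *far* if every 2-coloring leaves at least a $1/25$ fraction of the hyperedges monochromatic. Guruswami [9] proved that it is NP-hard to distinguish splittable instances from those in which at most a $19/20+\gamma$ fraction can be split, for every $\gamma>0$. In particular, distinguishing splittable from far is NP-hard. We write $|\Phi|$ for the number of hyperedges, and assume $|\Phi|\ge2$ and no isolated vertices.

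The idea is to place *anchor* vertices on a grid too long for the adversary to collapse. Wherever two consecutive anchors stay different, the adversary must solve $\Phi$. Each further hop multiplies the chance of detecting a failure by about $1/\varepsilon$.

**The Graph.** Given $\Phi$ and integers $k\ge2$ and $r\ge1$, put
$$K=k^{L-2},\quad T=k^{L-1},\quad M=k^L,\quad \varepsilon=\frac1{1000k},\quad \eta=\frac1{rM}=\frac{(1000\varepsilon)^L}{r}.$$
Features are one-hot encodings of labels. Different kinds of vertices use disjoint sets of labels.

- *Leaves.* For each $a\in\{1,\dots,r\}$ there are $M+T$ leaves with label $a$ and no neighbors. For $z\in\{0,\dots,T\}^r$, let $N_z$ consist of the first $M+z_a$ leaves of each label $a$. A *step* is a pair $e=(z,z')$ of grid points, where $z'$ is $z$ with one coordinate increased by one.
- *Value vertices.* For each $i\in\{0,\dots,k-1\}$ there is a *copy* of the following vertices, all labeled $i$. There is an anchor $w_z$ for each grid point $z$. For each step $e=(z,z')$, there is a vertex $x_e$ for each vertex $x$ of $\Phi$, and a vertex $s_{e,C}$ for each hyperedge $C$. Each of $w_z$, $x_e$ and $s_{e,C}$ has neighborhood $N_z$.
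- *Constraints.* A constraint is a pair $(e,C)$ with $e=(z,z')$. In each copy it has a *left triple* $\{x_e:x\in C\}$ and a *right triple* $\{w_z,w_{z'},s_{e,C}\}$. Let $\mathcal C$ be the set of constraints.
- *Tests.* Choose a prime $P$ between $\max(K,|\mathcal C|)$ and twice that number. Choose $\pi:\mathbb Z_P\to\mathcal C$ with all fibers of size at least $\lfloor P/|\mathcal C|\rfloor$. There are $J=P^2$ tests $j=(\alpha,\beta)\in\mathbb Z_P^2$. Test $j$ fills *slot* $\sigma\in\{0,\dots,K-1\}$ with the constraint $\pi(\alpha+\beta\sigma)$, taken in copy $\sigma\bmod k$.
- *Trees.* Each test $j$ has three complete $k$-ary trees of height $L-3$, with edges directed toward the roots $p_j,p'_j,q_j$. Number the bottom vertices from $0$. Bottom vertex $t$ has as neighbors one triple from each of the slots $tk,\dots,tk+k-1$. The tree of $p_j$ uses left triples, and the other two use right triples. The roots $p_j,p_j'$ have label $(j,1)$, and $q_j$ has label $(j,2)$. Every other tree vertex is labeled by its position in its tree.
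- *Targets.* The vertices $v,v'$ have the same label. The neighbors of $v$ are all $p_j$ and $q_j$. The neighbors of $v'$ are all $p'_j$ and $q_j$.

Tree vertices have in-degree at most $3k<1/\varepsilon$, so an $\varepsilon$-perturbation leaves their neighborhoods unchanged.

**The Network.** In a perturbed graph, the *value* of a value vertex is the vector counting its neighbors of each leaf label. The GNN $\mathcal A$ computes values in hop 1. In hop 2, each bottom vertex records the multiset of three values in each of its slots. Hops $3,\dots,L-1$ pass these records upward. Each root then holds a list of $K$ multisets, its *transcript*.

Say that test $j$ *passes* at a vertex if the vertex has exactly one neighbor labeled $(j,1)$, exactly one labeled $(j,2)$, and their transcripts agree. In hop $L$, the network outputs class 1 if at least $(1-2\varepsilon)J$ tests pass, and class 2 otherwise.

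This can be done with sum aggregation. Values are encoded one-hot, and each vertex writes its message into a block of coordinates reserved for its label. All sums are integers of size at most $n$, so local ReLU layers can read them and simulate Boolean circuits exactly. For fixed $L$, both the graph and $\mathcal A$ are computable in time polynomial in $|\Phi|$ and $k^{r}$.

Call a step $(z,z')$ *cut* in a copy if $w_z$ and $w_{z'}$ have different values in that copy.

**Lemma 4.** *In every graph of $Q(\varepsilon)$ and in every copy, at least a $1/(2T)$ fraction of the steps are cut.*

**Lemma 5.** *If $\Phi$ is splittable, then in some graph of $Q(\eta)$ we have $\chi^\ell(v)=\chi^\ell(v')$ for all $\ell$. If $\Phi$ is far, then $\mathcal A$ is $\varepsilon$-robust at $v$ with class 2 and at $v'$ with class 1.*

*Proof of Theorem 3.* For (a), take $k=|\Phi|$ and $r=1$. For (b), take $k=2$ and $r=\lceil\log_2|\Phi|\rceil$. In both cases $|\Phi|\le n\le|\Phi|^{O(1)}$, so the parameters are as stated. By Lemma 5, property 1 holds whenever $\Phi$ is far.

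Suppose that property 2 holds for only finitely many far instances. Consider the nondeterministic algorithm that builds the graph, guesses a GNN and two proofs of size at most $p(n)$, and checks that they certify different classes at $v$ and $v'$. It accepts all sufficiently large far instances. By Lemma 5 and soundness of the verifier, it accepts no splittable instance. Small instances can be decided directly. Composing with the reduction of [9] puts unsatisfiability in NP, a contradiction. ∎

For vertex-wise propagators, no complexity assumption or size bound is needed. At budget $\eta$, two value vertices of one copy whose neighborhoods differ by at most one leaf are compatible at every level. So the left and right triples of each constraint can be matched perfectly, and $v\sim_\ell v'$ for all $\ell$ and all $\Phi$. Theorem 1 then applies.

The model of [14] also allows the adversary to be confined to a set $F$ of fragile edges. In that generality, no analogue of Theorem 2 holds.

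**Corollary 2.** *Assume NP ≠ coNP, and fix a polynomial $p$ and a verifier that also reads $F$. There are infinitely many instances $(G,F,v,v')$ on which a polynomial-size 3-hop GNN gives $v$ and $v'$ different classes robustly against all changes within $F$, but no GNN of size at most $p(n)$ has proofs of length at most $p(n)$ for different classes at local budget $\delta=1$, with no global budget.*

## 6 Additional related work

Baader, Mirman and Vechev [1] proved universal approximation for interval-certified feedforward networks; see also [17, 20]. Theorem 1 is a certified counterpart of the correspondence between GNNs and color refinement [15, 19], and its separating neurons play the role of the graded modal formulas in [2].

Smoothing [3] and partition ensembles [18] also replace a GNN by a certifiable classifier, but their radius is not guaranteed in terms of the true radius of the original. Ge et al. [7] study the trade-off between utility and verifiability experimentally. Degree-proportional budgets are used by Gosch et al. [8], who also point out that a model trained on a fixed graph can obtain robustness by memorizing it. We make no claim about generalization.

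The closest technical work concerns Markov chains. Compatibility is an analogue of the bounded-depth $\varepsilon$-bisimulation of Desharnais, Laviolette and Tracol [6], which has characterizations by flows and by modal logic. Kiefer and Tang [12] and Spork et al. [16] show that approximately bisimilar states may need much larger perturbations to become exactly bisimilar, and that the associated decision problems are NP-complete. Our anchors reuse the familiar idea of a long chain of pairwise close states. For graphs, related matching distances appear in [5], and Hladký and Hng [10] approximate fractionally isomorphic graphons by fractionally isomorphic dense graphs. These works do not address certification.

## 7 Conclusion

Under degree-proportional local budgets, with all pairs fragile, the robustness of a GNN on a given graph can always be converted into a lightweight certificate. In the worst case the budget $\varepsilon$ is raised to the power $L$, up to logarithmic factors. For $L\ge3$, no polynomial-size network and efficient verifier achieves a better exponent unless NP = coNP.

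We have not determined the correct power of $\log n$. We also leave open the optimal exponent for uniform local budgets, and the corresponding question for a global budget. Finally, it would be useful to know whether certified training of narrow networks can approach the limit given by Theorem 1.

## A Missing proofs

### A.1 Proof of Lemma 1

Match each vertex of $N(u)\cap N(u')$ with itself, and extend to a maximum matching by augmenting paths. Augmentation never uncovers a vertex, so no unmatched vertex lies in $N(u)\cap N(u')$.

An unmatched $w\in N(u)$ can therefore be handled in two ways. We can delete it from $N(u)$, charging $u$. Or we can insert it into $N(u')$ and match it with itself, charging $u'$. Unmatched vertices of $N(u')$ are symmetric. There are at most $b(u)+b(u')$ unmatched vertices, so the charges can be divided within the two budgets. ∎

### A.2 Proof of Theorem 1

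**(1) implies (2).** We claim that if exactly $\ell$ of the first $j$ layers are not local, and $u\sim_\ell u'$, then $B^j(u)\cap B^j(u')\neq\emptyset$.

For $j=0$, take the midpoint of the two features. For a local layer, apply the layer to a common point of the previous sets.

For any other layer, take $S,S',f$ from Lemma 1. By induction there is $x\in B^{j-1}(u)\cap B^{j-1}(u')$. Likewise, for each $w\in S$ there is $x_w\in B^{j-1}(w)\cap B^{j-1}(f(w))$. The output of the layer on $x$ and $\{\!\{x_w:w\in S\}\!\}$ lies in both $B^j(u)$ and $B^j(u')$.

Since $\sim_L$ is contained in $\sim_\ell$ for $\ell\le L$, the last sets of $\sim_L$-related vertices intersect. They cannot be certified with different classes.

**(2) implies (3).** A neuron *separates* $(I,I')$ if its propagated interval is $[1,1]$ on $I$, is $[0,0]$ on $I'$, and lies in $[0,1]$ at every vertex. We use two gadgets, each with two layers.

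*Ramp.* Suppose a linear expression $s$ has propagated lower bound at least $\alpha$ at $u$, and upper bound at most $\beta<\alpha$ at $u'$. Then
$$\mathrm{ReLU}\Big(1-\mathrm{ReLU}\Big(\frac{\alpha-s}{\alpha-\beta}\Big)\Big)$$
separates $(\{u\},\{u'\})$. Indeed, the inner neuron is nonnegative, has upper bound $0$ at $u$, and has lower bound at least $1$ at $u'$.

*Sets.* Suppose $f_{w,w'}$ separates $(\{w\},\{w'\})$ for all $w\in I$ and $w'\in I'$. Put
$$g_{w'}=\mathrm{ReLU}\Big(1-\sum_{w\in I}f_{w,w'}\Big),\qquad g=\mathrm{ReLU}\Big(1-\sum_{w'\in I'}g_{w'}\Big).$$
Then $g_{w'}$ separates $(\{w'\},I)$, and so $g$ separates $(I,I')$.

We build a separator for every ordered pair $u\not\sim_\ell u'$, by induction on $\ell$. Existing separators and a constant neuron $1$ are copied from layer to layer, which preserves their intervals. For $\ell=0$, apply the ramp to a coordinate in which the features differ by more than $2\rho$, with a suitable sign.

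Now suppose $u\sim_{\ell-1}u'$ but $u\not\sim_\ell u'$. By König's theorem, there are $I\subseteq N(u)$ and $I'\subseteq N(u')$ with
$$|I|+|I'|=d(u)+d(u')-\mu$$
such that no pair in $I\times I'$ is related by $\sim_{\ell-1}$. Let $g$ separate $(I,I')$, and let $s$ be the sum of the messages $2g-1$ over the neighborhood.

Each message has its interval within $[-1,1]$. The interval is $[1,1]$ on $I$ and $[-1,-1]$ on $I'$. One flip changes a sum of lower or upper bounds by at most $1$. So $s$ has lower bound at least $\alpha$ at $u$, and upper bound at most $\beta$ at $u'$, where
$$\alpha=2|I|-d(u)-b(u),\qquad \beta=d(u')-2|I'|+b(u').$$
Now $\alpha-\beta=d(u)+d(u')-2\mu-b(u)-b(u')>0$, so the ramp gives the required separator.

This step uses four layers, only one of which is not local. It uses $O(n)$ neurons for each pair of vertices.

Finally, let output $c$ separate $(y^{-1}(c),\,U\setminus y^{-1}(c))$. This is possible by (2), and it certifies $y$. There are $2+4L+2$ layers, and every step takes polynomial time. ∎

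### A.3 Proof of Lemma 2

We include the argument of [4]. Draw $t$ uniformly from $[0,R]$, and independently draw a random order of the points. Let $\kappa(x)$ be the first point within distance $t$ of $x$.

Fix $x,y$, and list the points as $z_1,z_2,\dots$ by increasing distance to $\{x,y\}$. Suppose $\kappa(x)\ne\kappa(y)$. Let $z_j$ be the first point in the random order that is within distance $t$ of $\{x,y\}$. Then $z_j$ is within distance $t$ of exactly one of $x,y$, which confines $t$ to an interval of length at most $\mathrm{dist}(x,y)$. Moreover, $z_j$ precedes $z_1,\dots,z_{j-1}$ in the random order.

For fixed $j$, these two events are independent, and both occur with probability at most $\mathrm{dist}(x,y)/(Rj)$. Sum over $j$. ∎

### A.4 Proof of Lemma 3

**Admissibility.** Features move by at most $\rho$. We show by induction that $|N_\ell(u)\triangle N(u)|\le\ell R(u)$. The case $\ell=0$ is trivial.

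Let $g$ be the $P_{\ell-1}$-histogram of $N_{\ell-1}(\kappa(u))$. It is the histogram of a vertex set, so it can be reached from $N(u)$ by exactly $\|h_u-g\|_1$ flips. Since $u$ and $\kappa(u)$ have the same scale,
$$\|h_u-g\|_1\le\|h_u-h_{\kappa(u)}\|_1+\|h_{\kappa(u)}-g\|_1\le R(u)+(\ell-1)R(u).$$
Finally, $LR(u)\le\varepsilon\,\omega(u)$, and the number of flips is an integer. So $G_L\in Q(\varepsilon,\rho)$.

**Classes determine colors.** We claim that for $1\le j\le\ell$, vertices in one $P_j$-class have neighborhoods in $G_\ell$ with equal $P_{j-1}$-histograms. For $j=\ell$ this holds by construction.

Let $j<\ell$. Since $P_{\ell-1}$ refines $P_{j-1}$, the sets $N_\ell(u)$ and $N_{\ell-1}(\kappa(u))$ have the same $P_{j-1}$-histogram. The vertices $u$ and $\kappa(u)$ lie in one $P_{\ell-1}$-class, and hence in one $P_j$-class. By induction on $\ell$, this histogram is also that of $N_{\ell-1}(u)$. So round $\ell$ does not change it, which proves the claim.

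Vertices in one $P_0$-class have equal features in $G_L$. By the claim and induction on $j$, vertices in one $P_j$-class have equal colors $\chi^j$ in $G_L$.

**Compatible vertices stay together.** Let $p_\ell$ be the maximum, over pairs $u\sim_\ell u'$ at $(\eta,\rho')$, of the probability that $P_\ell$ separates them. By Lemma 2, $p_0\le 2\rho'H_n/\rho=\eta$ if $\rho>0$. If $\rho=0$, then $p_0=0$.

Let $\ell\ge1$ and $u\sim_\ell u'$, and put $\Omega=\omega(u)+\omega(u')$. There are three ways in which $P_\ell$ can separate the pair.

First, $P_{\ell-1}$ may separate it. This has probability at most $p_{\ell-1}$.

Second, the scales may differ. We have $|\omega(u)-\omega(u')|\le|d(u)-d(u')|\le\eta\Omega$. So this has probability at most $\log_2\frac{1+\eta}{1-\eta}\le5\eta$.

Third, the pair may lie in one group and be split by $\kappa$. Fix a maximum matching as in Definition 4. Each unmatched vertex contributes at most $1$ to $\|h_u-h_{u'}\|_1$. Each matched pair contributes at most $2$, and only if $P_{\ell-1}$ separates it. Since $2\mu\le\Omega$,
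$$\mathbb E\|h_u-h_{u'}\|_1\le(\eta+p_{\ell-1})\,\Omega.$$
Values of $\omega$ within one scale differ by a factor less than $2$. So when the scales agree, $R(u)\ge\varepsilon\Omega/(4L)$. Put $\Lambda=LH_n/\varepsilon\ge1$. Apply Lemma 2 conditionally on $\theta$ and $P_{\ell-1}$, and take expectations. The third case has probability at most $4\Lambda(\eta+p_{\ell-1})$.

Adding the three bounds gives
$$\eta+p_\ell\le(\eta+p_{\ell-1})+5\eta+4\Lambda(\eta+p_{\ell-1})\le10\Lambda(\eta+p_{\ell-1}).$$
Hence $p_L\le2\eta(10\Lambda)^L=2\cdot4^{-L}\le1/2$. ∎

### A.5 Proof of Corollary 1

Form the disjoint union of all the graphs, one per isomorphism type. Label each vertex that satisfies the hypothesis by its class.

Whether two vertices are compatible depends only on the at most two graphs containing them. These have at most $2n$ vertices together. By Lemma 3 applied to them, compatible labeled vertices have the same class. Theorem 1 now gives a network $\mathcal B$ that is certified on the whole union.

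On a single graph there are fewer admissible sets, so the propagated boxes can only shrink. ∎

### A.6 Proof of Proposition 1

Put $\eta=\varepsilon/5$, and let $v\sim_Lv'$ at $(\eta,0)$. By Theorem 1, it suffices to find $G',G''\in Q(\varepsilon,0)$ such that $\chi^L(v)$ in $G'$ equals $\chi^L(v')$ in $G''$.

Take $S,S',f$ from Lemma 1. Give $v$ the neighborhood $S$ in $G'$, and give $v'$ the neighborhood $S'$ in $G''$. The two sets have equal feature histograms, which settles $L=1$.

For $L=2$, consider each pair $w\in S$ and $w'=f(w)$.

- If $w'\ne v'$, edit the neighborhood of $w'$ in $G''$ to have the feature histogram of the neighborhood of $w$ in $G'$.
- If $w'=v'$ and $w\ne v$, edit the neighborhood of $w$ in $G'$ to have the feature histogram of $S'$.
- If $w=v$ and $w'=v'$, nothing is needed.

No vertex is edited twice in one graph. Afterwards, matched vertices have equal colors $\chi^1$.

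Since $w\sim_1w'$, their original histograms are at distance at most $\eta(\omega(w)+\omega(w'))$. Also $\omega(w)$ and $\omega(w')$ differ by a factor at most $\frac{1+\eta}{1-\eta}\le\frac32$. Allowing for the earlier edit of $v$, editing $w'$ costs at most $\eta(2\omega(w)+\omega(w'))\le4\eta\,\omega(w')$. The second case is symmetric. So both graphs are in $Q(\varepsilon,0)$. ∎

### A.7 Proof of Lemma 4

We write $\mathrm{Ent}$ for entropy in nats. Let $Z$ be a uniform grid point. Let $Y$ be the value of $w_Z$ minus $(M,\dots,M)$, so that $Y$ is a function of $Z$. An anchor has in-degree at most $2rM$, so
$$\|Z-Y\|_1\le2\varepsilon rM=rT/500.$$

For an integer random variable $W$ and $\lambda>0$, Gibbs' inequality against the distribution proportional to $e^{-\lambda|j|}$ gives
$$\mathrm{Ent}(W)\le\lambda\,\mathbb E|W|+\ln(1+2/\lambda).$$
Taking $\lambda=16/T$, we get
$$\mathrm{Ent}(Z\mid Y)\le\sum_a\mathrm{Ent}(Z_a-Y_a)\le r\big(0.032+\ln(1+T/8)\big).$$
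Since $\mathrm{Ent}(Z)=r\ln(T+1)$ and $\frac{T+1}{1+T/8}\ge\frac{16}9$, it follows that $\mathrm{Ent}(Y)\ge r/2$.

Let $Z_{-a}$ denote all coordinates other than $a$. The coordinates are independent, so the chain rule for mutual information gives
$$\mathrm{Ent}(Y)=\sum_aI(Y;Z_a\mid Z_{<a})\le\sum_aI(Y;Z_a\mid Z_{-a})=\sum_a\mathrm{Ent}(Y\mid Z_{-a}).$$

On an axis-parallel line with $s$ cut steps, $Y$ takes at most $s+1$ values, so its entropy there is at most $s$. Hence the average line has at least $1/2$ cut steps. Each line has $T$ steps, and each step lies on exactly one line. ∎

### A.8 Proof of Lemma 5

**The splittable case.** Fix a red–blue coloring that splits every hyperedge. In each copy and for each step $e=(z,z')$, make two kinds of change:

- Change the neighborhood of $x_e$ to $N_{z'}$ if $x$ is red.
- Change the neighborhood of $s_{e,C}$ to $N_{z'}$ if $C$ has two red vertices.

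Each change inserts one edge at a vertex of in-degree at least $rM=1/\eta$. So the resulting graph is in $Q(\eta)$.

The left and right triples of each constraint now have the same labels and the same multiset of neighborhoods. By induction up the trees, $p_j$ and $p'_j$ have equal colors $\chi^\ell$ for all $\ell$. Hence so do $v$ and $v'$.

**The far case.** Fix a graph in $Q(\varepsilon)$. Call a constraint *violated* in a copy if its two triples have different multisets of values.

Consider a cut step $e=(z,z')$. Color each vertex $x$ of $\Phi$ by whether $x_e$ has the same value as $w_z$. The right triple of $(e,C)$ contains both the value of $w_z$ and a different value. So $(e,C)$ is violated whenever $C$ is monochromatic. By Lemma 4, at least a $1/(50T)$ fraction of the constraints are violated in every copy.

Choose a test uniformly at random, and let $W$ be its number of violated slots. The elements $\alpha+\beta\sigma$ are uniform and pairwise independent. Each fiber of $\pi$ has size at least $P/(2|\mathcal C|)$. Therefore
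$$\mathbb EW\ge\frac{K}{100T}=\frac1{100k},\qquad \mathbb EW^2\le\mathbb EW+(\mathbb EW)^2.$$
By Cauchy–Schwarz,
$$\Pr[W>0]\ge\frac{\mathbb EW}{1+\mathbb EW}\ge\frac1{200k}=5\varepsilon.$$

The neighborhoods of tree vertices are unchanged. So the transcripts of $p_j$ and $q_j$ differ for at least $5\varepsilon J$ tests, while those of $p'_j$ and $q_j$ always agree.

Each target has in-degree $2J$, and hence at most $2\varepsilon J$ flips. Each flip affects at most one test. So at least $(1-2\varepsilon)J$ tests pass at $v'$, and at most $(1-3\varepsilon)J$ pass at $v$. ∎

### A.9 Proof of Corollary 2

Use the construction with $L=3$, $k=2$ and $r=1$. Let $F$ consist of all pairs from a leaf to a value vertex that is not an anchor.

The attack in the splittable case of Lemma 5 stays within $F$ and uses at most one flip per vertex.

In the far case, changes within $F$ leave the neighborhoods of anchors, tree vertices and targets untouched. Every step is then cut, and the argument of A.8 applies with no bound on the number of flips. So $\mathcal A$ is robust against all changes within $F$. The proof of Theorem 3 now applies unchanged. ∎
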